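# MARGINAL SCORES OF MARKOV RANDOM FIELDS: JOINT RECOVERY AT EVERY TEMPERATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model fitted to incomplete records is tested only through its marginals. We prove that for Markov random fields this controls the joint law, with constants free of the dimension and without assuming weak dependence. Take two fields with interactions of order at most $r$ and bounded total interaction at each coordinate, and reveal each coordinate independently with probability $\alpha$. The marginals retain at least a fraction of order $\alpha^r$ of the joint KL divergence and squared Hellinger distance. Marginal Fisher error bounds the KL risk of imputing all missing coordinates at cost $\alpha^{-r}$, with no log-Sobolev inequality. It bounds joint Fisher error at cost $\alpha^{-r}$ for potentials built from finitely many features, and at cost $\alpha^{-(2r-1)}$ for Lipschitz potentials. None of these exponents can be lowered. Score recovery can therefore cost as much as observing $2r-1$ coordinates together, although no interaction involves more than $r$. For structured masks, interaction coverage alone gives no dimension-free bound.

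## 1 INTRODUCTION

Score matching was designed for models specified by an unnormalized energy (Hyvärinen, 2005). With missing data, one can match the scores of the observed marginals instead. Givens et al. (2025) introduce this method and ask, in their Remark 4.7, when its error controls the error of the joint score.

Anonymous (2027) answers the question for Gaussians and for density-ratio ANOVA models. In the second class, the density relative to a product law is a bounded sum of low-order terms, and marginalization deletes some of them. Energy-based models place the low-order structure in the *logarithm* of the density. Their density ratios can be exponential in the dimension, and marginalization creates interactions of every order and range. At low temperature, a small change of the energy can also move mass between distant modes.

We answer the question for these models under independent missingness. The only structural assumptions are bounds on the interaction order and on the total interaction at each coordinate. The graph may be dense, the two fields may have different graphs, and either field may be at or beyond a phase transition.

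For *distributional recovery*, the cost is the reciprocal of the probability $\alpha^r$ of observing an interaction (Theorem 1). For *score recovery* with Lipschitz potentials, the optimal exponent is $2r-1$ (Theorems 2 and 3). Thus the inverse-coverage law found at a product reference survives strong dependence for the first target and fails for the second.

The main argument draws the observed coordinates from one field and imputes the rest from the other. The resulting mask is no longer independent of the completed record. Its bias at each coordinate is exactly a one-coordinate likelihood ratio, which the marginal loss controls. Summation by parts in the mask then takes the place of correlation decay.

## 2 Related work

**Marginal and joint losses.** Marginals of order $r$ identify log-density ANOVA models of order $r$ (Jeon, 2012). The closest quantitative results are those of Anonymous (2027). They allow arbitrary mask laws, with constants that depend on covariance condition numbers or on global density-ratio bounds. Both quantities can diverge with the dimension in our class. Our lower bounds adapt two devices from that paper: an oscillating background and an ill-conditioned collective direction.

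**Graphical models with erasures.** Hamilton et al. (2017) learn bounded-degree fields from erased samples. Goel et al. (2019) recover Ising couplings efficiently from logarithmically many records, with a factor $e^{O(\lambda/\alpha)}$ at width $\lambda$. These results concern the graph and individual couplings, and do not compare divergences. We use the coordinatewise unbiased estimator of Goel et al. We also adapt the conditioning method of Dagan et al. (2021), who prove the case of our Lemma 1 for linear functions of an Ising model.

**Functional inequalities.** Block factorization of entropy bounds marginal KL divergence from *above* under mixing conditions (Caputo & Parisi, 2021; Caputo et al., 2025). Related inequalities give KL guarantees for score matching and masked prediction (Koehler et al., 2023; Li et al., 2024), and their constants can be exponentially large for multimodal laws (Cai & Shi, 2026). We bound marginal divergence from *below*. This requires a restriction on both laws, but no mixing condition.

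## 3 Setup

Let $\mu=\bigotimes_{i=1}^d\mu_i$ be a product of probability measures on Polish spaces. A function has *order* $r$ if it is a sum of bounded functions of at most $r$ coordinates each. Let $\mathcal G_{r,\lambda}$ consist of the laws proportional to $e^U\mu$, where

$$U=\sum_{1\le|B|\le r}U_B(x_B),\qquad \max_i\sum_{B\ni i}\|U_B\|_\infty\le\lambda. \tag{1}$$

The *width* $\lambda$ is arbitrary. The class includes Ising, Potts, XY and Heisenberg models at any fixed temperature, on bounded-degree graphs or with mean-field scaling.

Throughout, $P\propto e^U\mu$ and $Q\propto e^V\mu$ belong to $\mathcal G_{r,\lambda}$. We write $P_A$ for a marginal and $P_{B|A}$ for the law of $X_B$ given $X_A$. Put $h=\log(dP/dQ)$, $h_A=\log(dP_A/dQ_A)$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $r$ and $\lambda$.

The mask $A$ is independent of $X$ and contains each coordinate independently with probability $\alpha\in(0,1)$. Define

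$$\mathcal K(\alpha)=\mathbb E_A\,\mathrm{KL}(P_A\|Q_A),\qquad 
\mathcal I(\alpha)=\sum_i\mathbb E_A\mathbb E_P\,\mathrm{KL}(P_{i|A\setminus i}\|Q_{i|A\setminus i}).$$

Here $\mathcal I(\alpha)$ is the excess loss for predicting single coordinates from a masked record. Its endpoint $\mathcal I(1)$ is the pseudolikelihood divergence, and $\mathcal K(1)=\mathrm{KL}(P\|Q)$. Differentiating the mask probabilities and applying the chain rule gives the standard identities

$$\mathcal K'(\alpha)=\mathcal I(\alpha),\qquad 
\mathcal K(1)-\mathcal K(\alpha)=\mathbb E_A\mathbb E_P\,\mathrm{KL}(P_{A^c|A}\|Q_{A^c|A}). \tag{2}$$

We call the last quantity the *imputation risk*. For Euclidean coordinates, the joint and marginal Fisher divergences are

$$D_{\mathrm F}(P,Q)=\mathbb E_P\|\nabla h\|^2,\qquad D^\alpha_{\mathrm M}(P,Q)=\mathbb E_A\mathbb E_P\|\nabla h_A\|^2 .$$

## 4 Distributional recovery at every temperature

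The first result needs no smoothness and includes discrete fields.

**Theorem 1** (Information retained by random marginals). *For all $d$, all $P,Q\in\mathcal G_{r,\lambda}$ and all $\alpha\in(0,1)$,*

$$\mathrm{KL}(P\|Q)\lesssim\alpha^{-r}\,\mathbb E_A\mathrm{KL}(P_A\|Q_A),\qquad 
H^2(P,Q)\lesssim\alpha^{-r}\,\mathbb E_AH^2(P_A,Q_A). \tag{3}$$

*Moreover,*

$$\mathcal K(1)-\mathcal K(\alpha)\lesssim(1-\alpha)\,\alpha^{1-r}\,\mathcal I(\alpha),\qquad 
\mathcal I(1)\lesssim\alpha^{1-r}\,\mathcal I(\alpha). \tag{4}$$

Inequality (3) reverses data processing for erasures, whether or not $P$ and $Q$ are close. Inequality (4) says that predicting one coordinate at a time, at a single masking rate, controls the joint imputation of everything missing. Appendix B gives the proof.

The exponents are attained by the single-interaction example of Anonymous (2027). Take $Q=\mu$ and $dP=\{1+\epsilon\prod_{i\le r}s(x_i)\}d\mu$, with $s$ bounded and centered. The marginals agree unless $A\supseteq[r]$, so $\mathcal K(\alpha)=\alpha^r\mathcal K(1)$, and likewise for $H^2$.

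**Fixed cardinality.** Inequality (3) also holds for uniform $k$-subsets, with $\alpha=k/d$, once $k\ge C_{r,\lambda}\log(2d)$. Both marginal divergences increase with $A$, and an independent mask of rate $k/(2d)$ has more than $k$ elements with probability at most $e^{-k/6}$. Uniform $k$-subsets therefore retain a fraction at least $c(k/2d)^r-e^{-k/6}$.

## 5 Score recovery: a cost beyond coverage

Now let $X_i\in\mathbb R^{k_i}$, so that a coordinate may be a group of measurements observed together. Assume that each $\mu_i$ has a positive $C^1$ density and Poincaré constant at most $C_{\mathrm P}$. Assume also that all potentials are $C^1$ with bounded gradients, and that

$$\max_i\sum_{B\ni i}\|\nabla V_B\|_\infty\le L. \tag{5}$$

The Poincaré assumption concerns only the one-coordinate reference laws.

**Theorem 2** (Marginal scores control joint scores and imputations). *Under these assumptions,*

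$$D_{\mathrm F}(P,Q)\lesssim\Big\{\frac1{\alpha^{r}}+\frac{(1-\alpha)C_{\mathrm P}L^2}{\alpha^{2r-1}}\Big\}D^\alpha_{\mathrm M}(P,Q), \tag{6}$$

$$\mathbb E_A\mathbb E_P\,\mathrm{KL}(P_{A^c|A}\|Q_{A^c|A})\lesssim\frac{(1-\alpha)C_{\mathrm P}}{\alpha^r}D^\alpha_{\mathrm M}(P,Q). \tag{7}$$

*If $\int\|\nabla_ih\|^2d\mu_i\le\Lambda\operatorname{Var}_{\mu_i}h$ for every $i$ and every value of the other coordinates, then also*

$$D_{\mathrm F}(P,Q)\lesssim\frac{\Lambda C_{\mathrm P}}{\alpha^r}D^\alpha_{\mathrm M}(P,Q). \tag{8}$$

The condition for (8) holds when every potential, as a function of each $x_i$, lies in the span of a fixed finite set of features. The single-interaction example shows that the exponents in (7) and (8) are optimal. The larger exponent in (6) is optimal too.

**Theorem 3** (Sharpness of the exponent $2r-1$). *For every $r\ge2$ and $\gamma>0$ there are $\lambda,L,c>0$ and an integer $k$ with the following property. For every $\alpha\le1/2$ there are a dimension $d$ and distinct $P,Q\in\mathcal G_{r,\lambda}$, with $\mu_i=N(0,I_k)$ and both energies satisfying (5), such that*

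$$D_{\mathrm F}(P,Q)\ge c\,\alpha^{-(2r-1)+\gamma}\,D^\alpha_{\mathrm M}(P,Q).$$

The construction broadcasts a small bias down a tree in secret-shared form, so that reading it at a leaf requires $2r-1$ coordinates. At each leaf, the resulting imputation error cancels a joint-score error on nearly all masks that would otherwise reveal it.

**Why the mask must be randomized.** At a product reference, Anonymous (2027) needs only a lower bound on the coverage of each interaction. That condition is insufficient for fields.

**Proposition 4** (Coverage alone does not suffice). *There are pairs $P,Q\in\mathcal G_{2,4}$, with standard Gaussian reference and uniformly bounded $L$, and mask laws covering every coordinate pair with probability at least $1/3$, whose joint-to-marginal KL, Hellinger and Fisher ratios are all arbitrarily large.*

Appendix C proves the three results of this section.

## 6 Statistical cost of incomplete records

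The Hellinger comparison turns an estimator of the observed law into an estimator of the joint law.

**Corollary 5** (Learning any subclass). *Suppose $\mathcal F\subseteq\mathcal G_{r,\lambda}$ contains a Hellinger $\epsilon$-net of size $N$. There is an estimator $\widehat P\in\mathcal F$, based on $n$ independent incomplete records, with*

$$\sup_{P\in\mathcal F}\mathbb E\,H^2(P,\widehat P)\lesssim\alpha^{-r}\Big\{\epsilon^2+\frac{\log(eN)}n\Big\}.$$

*Proof.* Given $N$ candidate laws and $n$ independent observations, selection by robust tests returns a candidate whose expected squared Hellinger error is at most a universal multiple of the best candidate's error plus $\log(eN)/n$ (Birgé, 2006). Apply this to the laws of $(A,X_A)$ induced by the net. Their best error is at most $\epsilon^2$ by data processing. Now use (3). □

For example, consider Ising models of width $\lambda$ with at most $s$ nonzero parameters on an unknown graph. Rounding the parameters toward zero to multiples of $1/(sn)$ gives risk $\lesssim s\log(2dn)/(\alpha^2n)$ at every fixed temperature. With complete records and a known graph, the minimax rate in squared total variation is the number of parameters divided by $n$ (Devroye et al., 2020).

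## 7 Conclusion

Under independent missingness, the marginals of a bounded-width field control its joint law, imputations and score uniformly through phase transitions. The optimal exponent in the observation rate is $r$ for the first two targets and $2r-1$ for the score of a Lipschitz field. We have not optimized the dependence on $\lambda$ or $L$, and the estimator in Corollary 5 need not be computationally efficient. Unbounded interactions, including Gaussian ones, lie outside our class.

# A Energy estimates

### A.1 Notation and elementary bounds

Let $\partial_if=f-\int f\,d\mu_i$ and $\partial_T=\prod_{i\in T}\partial_i$. These are commuting orthogonal projections in $L^2(\mu)$, and $\partial_Tf=0$ when $|T|$ exceeds the order of $f$. Put

$$G_S=\sum_{\emptyset\ne T\subseteq S}(\partial_Th)^2,\qquad G=G_{[d]}.$$

We use four facts.

**(F1)** The class $\mathcal G_{r,\lambda}$ is preserved by conditioning on coordinates and by convex combinations of energies. Under any member, the law of $X_S$ given any set of other coordinates has density in $[e^{-2\lambda|S|},e^{2\lambda|S|}]$ relative to $\mu_S$. This follows from (1) when all other coordinates are given, and by averaging otherwise.

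**(F2)** Suppose two laws have densities in $[e^{-2\lambda},e^{2\lambda}]$ relative to $\mu_i$, with log ratio $f$. Then $\chi^2\asymp\mathrm{KL}\asymp\operatorname{Var}_{\mu_i}f$. The first comparison is Taylor's formula for $z\log z$. The second follows from $\mathrm{KL}=\int_0^1t\operatorname{Var}_t(f)\,dt$ along the exponential interpolation, whose densities are bounded above and below.

**(F3)** For nonempty $R$, let $\kappa_R=\sum_{T\supseteq R}\|\partial_Th\|_\infty$. Since $\|\partial_Th\|_\infty\le2^r\sum_{B\supseteq T}(\|U_B\|_\infty+\|V_B\|_\infty)$, we have $\sum_{R\ni i}\kappa_R\le2\cdot6^r\lambda$. The matrix $(\kappa_{T\cup j})$, indexed by nonempty $T$ and by $j\in[d]$, therefore has bounded row and column sums. By Schur's test, its operator norm is $\lesssim1$.

**(F4)** Let $\eta_i=1-\mathbf 1_{i\in A}/\alpha$ and $\eta_T=\prod_{i\in T}\eta_i$. For $f$ of order $k$, set

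$$\widehat f=\prod_i(1-\eta_i\partial_i)f=\sum_T(-1)^{|T|}\eta_T\,\partial_Tf.$$

A factor with $i\notin A$ integrates out $x_i$, so $\widehat f$ depends only on $(A,x_A)$. The $\eta_i$ are independent and centered, with variance at most $1/\alpha$. Hence, for every $x$,

$$\mathbb E_A\widehat f=f,\qquad\operatorname{Var}_A\widehat f\le\alpha^{-k}\sum_{T\ne\emptyset}(\partial_Tf)^2 .$$

### A.2 A reverse Poincaré inequality

**Lemma 1.** *If $\rho\in\mathcal G_{r,\lambda}$ and $f$ has order $k\le r$, then $\sum_{T\ne\emptyset}\mathbb E_\rho(\partial_Tf)^2\lesssim\operatorname{Var}_\rho f$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Let $\mathcal E=\sum_i\mathbb E_\rho(\partial_if)^2$. For fixed $x_i$, the function $\partial_if$ has order $k-1$ in the other coordinates. Applying the induction hypothesis under $\rho(\cdot\mid x_i)$ and summing over $i$ gives

$$\sum_{T\ne\emptyset}\mathbb E_\rho(\partial_Tf)^2\lesssim\mathcal E. \tag{9}$$

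We bound $\mathcal E$ by a two-coordinate calculation of Bochner type (compare Boudou et al., 2006). Let $\rho_i$ be the density of $X_i$ given all other coordinates, relative to $\mu_i$, and put $F=\sum_i\partial_if/\rho_i$. Then

$$\mathbb E_\rho F=0,\qquad \mathbb E_\rho[fF]=\sum_i\mathbb E_\rho\int(\partial_if)^2d\mu_i\gtrsim\mathcal E.$$

By Cauchy–Schwarz, it suffices to prove $\mathbb E_\rho F^2\lesssim\mathcal E$. The diagonal terms satisfy this by (F1).

For $i\ne j$, let $J_{ij}$ be the sum of the supremum norms of the potentials of $\rho$ that involve both coordinates. Thus $\sum_jJ_{ij}\le r\lambda$. The density $\rho_{ij}$ of $(X_i,X_j)$ given the rest has the form $a(x_i)b(x_j)e^{u}$ with $|u|\le J_{ij}$. Consequently

$$\frac{\rho_{ij}}{\rho_i\rho_j}=\frac{\int\rho_{ij}\,d\mu_i\int\rho_{ij}\,d\mu_j}{\rho_{ij}}\in[e^{-4J_{ij}},e^{4J_{ij}}].$$

Also $\iint\partial_if\,\partial_jf\,d\mu_id\mu_j=\iint(\partial_i\partial_jf)^2d\mu_id\mu_j$. By (F1), the $(i,j)$ term of $\mathbb E_\rho F^2$ is therefore

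$$\lesssim\mathbb E_\rho(\partial_i\partial_jf)^2+J_{ij}\,\mathbb E_\rho\{(\partial_if)^2+(\partial_jf)^2\}.$$

Summing and using (9) completes the proof. □

### A.3 The energy of a finite log ratio

**Lemma 2.** *Let $\overline P=(P+Q)/2$ and $\tau=\tanh(h/2)$. There is $\Gamma=\Gamma(r,\lambda)\ge1$ such that*

$$\mathbb E_PG\le\Gamma\,\mathrm{KL}(P\|Q),\qquad 
\mathbb E_{\overline P}(G-\Gamma h\tau)_+\le\Gamma\,\mathbb E_{\overline P}\tau^2. \tag{10}$$

*Proof.* **A weakly coupled random subset.** We adapt the conditioning method of Dagan et al. (2021) so that it retains whole $r$-tuples. For $i\ne j$, put $J_{ij}=\sum_{B\ni i,j}(\|U_B\|_\infty+\|V_B\|_\infty)$. Its row sums are at most $2r\lambda$. Let $w=1/(8r^2)$ and $\vartheta=w/\{4r^2(1+\lambda)\}$.

Select each coordinate into $S_0$ independently with probability $\vartheta$, and join $i,j\in S_0$ when $J_{ij}>w$. Let $S$ consist of those $i\in S_0$ whose component has at most $r$ vertices and for which

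$$\sum_{j\in S_0:\,J_{ij}\le w}J_{ij}\le rw.$$

The components divide $S$ into blocks of size at most $r$. Each block has total coupling at most $r^2w=1/8$ to the others.

Suppose $|T|\le r$ and condition on $T\subseteq S_0$. By Markov's inequality, $\sum_{i\in T}\sum_{j\in S_0\setminus T}J_{ij}\le w$ with probability at least $1/2$. In that case $T\subseteq S$. Hence $\mathbb P(T\subseteq S)\ge\vartheta^r/2$, and pointwise

$$G\lesssim\mathbb E_SG_S. \tag{11}$$

**Conditional interpolation.** Fix $S$ and $x_{S^c}$. Let $P',Q'$ be the conditional laws on $S$, with log ratio $h'=h-h_{S^c}$. Write $\mathbb E_t$ for expectation under the law proportional to $e^{th'}Q'$, where $0\le t\le1$.

Changing a block $R'$ changes the conditional law of another block $R$ by at most $4\sum_{i\in R,j\in R'}J_{ij}$ in total variation. These Dobrushin coefficients have row sums at most $1/2$. Under that condition, Wu (2006, Theorem 2.1) gives $\operatorname{Var}_tf\le2\sum_R\mathbb E_t\operatorname{Var}_t(f\mid X_{S\setminus R})$. Using (F1) and the Efron–Stein inequality for $\mu_R$ within each block, we obtain

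$$\operatorname{Var}_tf\lesssim\sum_{j\in S}\mathbb E_t(\partial_jf)^2. \tag{12}$$

Put $g_t=\mathbb E_tG_S$. Lemma 1 and (12) give $\operatorname{Var}_th\asymp g_t$.

Let $x^j$ be $x$ with coordinate $j$ resampled from $\mu_j$. Since $|\partial_Th(x)-\partial_Th(x^j)|\le2\kappa_{T\cup j}$, Cauchy–Schwarz and (F3) give

$$\{G_S(x)-G_S(x^j)\}^2\lesssim\sum_{\emptyset\ne T\subseteq S}\kappa_{T\cup j}\{(\partial_Th(x))^2+(\partial_Th(x^j))^2\}.$$

Summing over $j\in S$ and using (F1), (F3) and (12) yields $\operatorname{Var}_tG_S\lesssim g_t$. Thus $|g_t'|=|\operatorname{Cov}_t(G_S,h)|\lesssim g_t$, and so $g_t\asymp g:=g_1$ on $[0,1]$.

The function $\psi(t)=\log\mathbb E_{Q'}e^{th'}$ vanishes at $0$ and $1$ and has $\psi''\asymp g$. For some $c=c(r,\lambda)>0$, it follows that

$$\mathrm{KL}(P'\|Q')=\psi'(1)\ge cg,\qquad\int\sqrt{dP'dQ'}=e^{\psi(1/2)}\le e^{-cg}. \tag{13}$$

Average the first inequality under $P_{S^c}$. The chain rule and (11) then give the first part of (10).

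**The truncated estimate.** Let $a,b$ be the densities of $P_{S^c},Q_{S^c}$ at the fixed value, and let $\Gamma_0=4/c$. We claim that

$$a\,\mathbb E_{P'}(G_S-\Gamma_0h\tau)_+\lesssim(a+b)\min(g,1). \tag{14}$$

The left side is at most $ag$ because $h\tau\ge0$. This settles the case $g\le1$. If $g>1$ and $\log(a/b)\le-cg/2$, then $ag\le bge^{-cg/2}\lesssim b$.

In the remaining case, $\mathbb E_{P'}h\ge cg/2$ by (13). The variable $Y=G_S-\Gamma_0h$ then has mean at most $-g$ and variance $\lesssim g$. The inequality $Y_+\le(Y-\mathbb EY)^2/(4|\mathbb EY|)$ gives $\mathbb E_{P'}Y_+\lesssim1$. Since $h\tau\ge|h|-1$, this proves (14).

The same estimate holds with $P$ and $Q$ exchanged, which leaves $h\tau$ unchanged. By (13),

$$H^2(P,Q)\ge\int\{a+b-2\sqrt{ab}\,e^{-cg}\}\,d\mu_{S^c}\gtrsim\int(a+b)\min(g,1)\,d\mu_{S^c}.$$

Finally, $H^2(P,Q)=\mathbb E_{\overline P}\{2-2\sqrt{1-\tau^2}\}$, so

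$$\mathbb E_{\overline P}\tau^2\le H^2(P,Q)\le2\,\mathbb E_{\overline P}\tau^2. \tag{15}$$

Integrate (14), average over $S$, and apply (11) and Jensen's inequality. This gives the second part of (10) for large enough $\Gamma$. □

# B Distributional recovery: proof of Theorem 1

### B.1 Summation by parts in the mask

Write $\pi_A$ for the probability of the mask $A$, and define

$$\nu(A,dx)=\pi_A\,P_A(dx_A)\,Q_{A^c|A}(dx_{A^c})=\pi_A\,e^{h_A(x)}Q(dx).$$

This is the law of a record completed by the model, as in the E-step of Dempster et al. (1977). Set

$$\mathcal J=\mathbb E_Ph-\mathbb E_\nu h
=\mathbb E_A\mathbb E_P\{\mathrm{KL}(P_{A^c|A}\|Q_{A^c|A})+\mathrm{KL}(Q_{A^c|A}\|P_{A^c|A})\}. \tag{16}$$

The pair $(A,X_A)$ has its true law under $\nu$. By (F4), $\mathbb E_\nu\widehat h=\mathbb E_Ph$, and therefore

$$\mathcal J=\mathbb E_\nu(\widehat h-h). \tag{17}$$

**The bias of one mask bit.** Let $\delta_j=\mathbf 1_{j\notin A}(1-e^{h_{A\cup j}-h_A})$. The exponential equals $dP_{j|A}/dQ_{j|A}$. By (F1) and (F2),

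$$|\delta_j|\lesssim\mathbf 1_{j\notin A},\qquad 
D:=\sum_j\mathbb E_\nu\delta_j^2=\mathbb E_A\sum_{j\notin A}\mathbb E_P\,\chi^2(P_{j|A}\|Q_{j|A})\lesssim(1-\alpha)\mathcal I(\alpha). \tag{18}$$

Suppose $\phi(A,x)$ does not depend on whether $j\in A$. Pairing each $A\not\ni j$ with $A\cup j$ gives

$$\mathbb E_\nu[\eta_j\phi]=\mathbb E_\nu[\delta_j\phi],\qquad 
\mathbb E_\nu[\eta_j^2\phi^2]\lesssim\alpha^{-1}\mathbb E_\nu[\mathbf 1_{j\notin A}\phi^2]. \tag{19}$$

**A recursion over interaction levels.** For nonempty $S$ and $0\le m<r$, put

$$Z_{S,m}=\sum_{T\subseteq S^c,\ |T|=m}\eta_T\,\partial_{S\cup T}h,\qquad 
e_m=\sum_{S\ne\emptyset}\mathbb E_\nu[\mathbf 1_{S\subseteq A^c}Z_{S,m}^2].$$

We have $e_0=\mathbb E_\nu G_{A^c}$. Apply the first part of Lemma 2 to the ordered pair $(Q_{A^c|A},P_{A^c|A})$. With (16), this gives $e_0\lesssim\mathcal J$.

Now let $m\ge1$, and abbreviate $Z=Z_{S,m}$ and $Z_j=Z_{S\cup j,m-1}$. Then $mZ=\sum_{j\notin S}\eta_jZ_j$. Neither $Z_j$ nor $Z-\eta_jZ_j$ depends on whether $j\in A$, and $\eta_j=1$ wherever $\delta_j\ne0$. The first identity in (19) gives

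$$m\,\mathbb E_\nu[\mathbf 1_{S\subseteq A^c}Z^2]
=\sum_{j\notin S}\mathbb E_\nu\big[\mathbf 1_{S\subseteq A^c}\{\delta_jZ_jZ+(\eta_j^2-\delta_j)Z_j^2\}\big].$$

Sum over $S$. By (18) and (19), the terms containing $Z_j^2$ contribute $\lesssim\alpha^{-1}e_{m-1}$, since each set $S\cup j$ with a nonzero contribution arises at most $r$ times. For the other terms, use $|Z_j|\le\alpha^{1-m}\kappa_{S\cup j}$ and the operator bound in (F3). We obtain

$$e_m\lesssim\alpha^{-1}e_{m-1}+\alpha^{1-m}\sqrt{De_m}.$$

All these quantities are finite. Young's inequality and induction therefore give

$$e_m\lesssim\alpha^{-m}\mathcal J+\alpha^{-2m}D. \tag{20}$$

**Closing the estimate.** The expansion in (F4) can be written as

$$\widehat h-h=\sum_{m=0}^{r-1}\frac{(-1)^{m+1}}{m+1}\sum_j\eta_jZ_{\{j\},m}.$$

By (17), (19), Cauchy–Schwarz and (20),

$$\mathcal J\le\sum_{m=0}^{r-1}\sqrt{De_m}\lesssim\sqrt{\alpha^{1-r}D\mathcal J}+\alpha^{1-r}D.$$

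Hence

$$\mathcal J\lesssim\alpha^{1-r}D\lesssim(1-\alpha)\alpha^{1-r}\mathcal I(\alpha).$$

The imputation risk is at most $\mathcal J$, which proves the first part of (4). For the second, apply Lemma 2 to $(P_{A^c|A},Q_{A^c|A})$ and keep only the singletons in $G_{A^c}$. By (F1) and (F2),

$$\mathcal J\gtrsim(1-\alpha)\sum_i\mathbb E_P(\partial_ih)^2\gtrsim(1-\alpha)\mathcal I(1).$$

Finally, (2) and (4) give $\mathcal K'(s)\ge cs^{r-1}\{\mathcal K(1)-\mathcal K(s)\}$ for $0<s<1$. Since $\mathcal K(0)=0$, integration yields

$$\mathcal K(\alpha)\ge(1-e^{-c\alpha^r/r})\,\mathcal K(1).$$

This is the KL part of (3).

### B.2 The Hellinger comparison

Keep the notation of Lemma 2. Put $R=(G-\Gamma h\tau)_+$ and $\epsilon=\alpha^r/(32\Gamma)$, and let $\phi$ be $\epsilon\widehat h$ clipped to $[-1,1]$.

Since $dP=(1+\tau)d\overline P$, we have $\tanh(h_A/2)=\mathbb E_{\overline P}[\tau\mid X_A]$. The function $\phi$ depends only on $(A,X_A)$. Applying (15) to the marginals therefore gives

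$$H^2(P_A,Q_A)\ge\mathbb E_{\overline P}\big(\mathbb E_{\overline P}[\tau\mid X_A]\big)^2\ge\mathbb E_{\overline P}\{\tau^2-(\tau-\phi)^2\}. \tag{21}$$

We claim that, for every $x$,

$$\tau^2-\mathbb E_A(\tau-\phi)^2\ge\epsilon\tau^2-\frac{\epsilon R}{2\Gamma}. \tag{22}$$

By symmetry assume $h\ge0$. Fact (F4) gives $\sigma^2:=\operatorname{Var}_A\widehat h\le\alpha^{-r}(\Gamma h\tau+R)$.

Suppose first that $\epsilon h\le\tau$. Clipping cannot increase the distance to $\tau$, so the left side of (22) is at least

$$2\epsilon h\tau-\epsilon^2h^2-\epsilon^2\sigma^2\ge\tfrac{31}{32}\epsilon h\tau-\frac{\epsilon R}{32\Gamma}.$$

This suffices because $h\ge2\tau$.

Suppose instead that $\epsilon h>\tau$. Since $\tanh(h/2)/h$ is decreasing and $\epsilon\le1/32$, we have $h>4$, $\tau>0.96$ and $1/h<2\epsilon$. Considering separately $\epsilon\widehat h\ge\tau$, $0\le\epsilon\widehat h<\tau$ and $\widehat h<0$ shows that

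$$(\tau-\phi)^2\le(1-\tau)^2+4(1-\widehat h/h)^2.$$

The last term has mean $4\sigma^2/h^2\le1/4+\epsilon R/(2\Gamma)$. Since $2\tau-5/4>\epsilon$, (22) follows.

Integrating (22) and using (21), (10) and (15) gives

$$\mathbb E_AH^2(P_A,Q_A)\ge\frac\epsilon2\,\mathbb E_{\overline P}\tau^2\ge\frac\epsilon4H^2(P,Q).\qquad\square$$

# C Score recovery: proofs and sharpness

### C.1 Proof of Theorem 2

Let $i\in A$. As a function of $x_i$, the log ratio of $P_{i|A\setminus i}$ to $Q_{i|A\setminus i}$ is $h_A$ plus a constant. By (F2), the Poincaré inequality for $\mu_i$, and (F1), its expected KL divergence is $\lesssim C_{\mathrm P}\mathbb E_P\|\nabla_ih_A\|^2$. Summing over $i\in A$ and averaging gives

$$\alpha\,\mathcal I(\alpha)\lesssim C_{\mathrm P}D^\alpha_{\mathrm M}. \tag{23}$$

Together with (4), this proves (7). Under the hypothesis of (8), facts (F1) and (F2) give $D_{\mathrm F}\lesssim\Lambda\mathcal I(1)$, so (4) and (23) also prove (8).

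For (6), differentiate the marginal densities under the integral. For $i\in A$,

$$\nabla_ih_A=\mathbb E_P[\nabla_ih\mid X_A]+\Delta_i,\qquad 
\Delta_i=\mathbb E_P[\nabla_iV\mid X_A]-\mathbb E_Q[\nabla_iV\mid X_A]. \tag{24}$$

**The projected score error.** Fix $x_i$, let $\rho=P(\cdot\mid x_i)$, and let $f$ be a component of $\nabla_ih$. It has order $r-1$ in the other coordinates. For a mask on those coordinates, (F4) and Lemma 1 give

$$\mathbb E_\rho f^2=\mathbb E_A\mathbb E_\rho\big[\widehat f\,\mathbb E_\rho(f\mid X_A)\big],\qquad 
\mathbb E_A\mathbb E_\rho\widehat f^{\,2}\lesssim\alpha^{1-r}\mathbb E_\rho f^2.$$

By Cauchy–Schwarz, $\mathbb E_A\mathbb E_\rho\{\mathbb E_\rho(f\mid X_A)\}^2\gtrsim\alpha^{r-1}\mathbb E_\rho f^2$. Coordinate $i$ is itself observed with probability $\alpha$, so

$$\mathbb E_A\sum_{i\in A}\mathbb E_P\|\mathbb E_P[\nabla_ih\mid X_A]\|^2\gtrsim\alpha^rD_{\mathrm F}. \tag{25}$$

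**The imputation error.** Put $L_B=\|\nabla V_B\|_\infty$ and $k(A)=\mathrm{KL}(P_A\|Q_A)$. Pinsker's inequality, Cauchy–Schwarz and the chain rule give

$$\mathbb E_P\|\Delta_i\|^2\le2L\sum_{B\ni i}L_B\{k(A\cup B)-k(A)\}.$$

Let $\mathcal I_j=\mathbb E_A\{k(A\cup j)-k(A\setminus j)\}$, so that $\sum_j\mathcal I_j=\mathcal I(\alpha)$. The set function $k$ is increasing, and $A\cup B'$ has the law of $A$ conditioned on $B'\subseteq A$. For $|B'|\le r-1$ and $j\notin B'$, it follows that

$$\mathbb E_A\{k(A\cup B'\cup j)-k(A\cup B')\}\le(1-\alpha)\alpha^{1-r}\mathcal I_j.$$

Add the elements of $B$ one at a time, starting from $B'=\{i\}$. This gives

$$\mathbb E_A\big[\mathbf 1_{i\in A}\{k(A\cup B)-k(A)\}\big]
=\alpha\,\mathbb E_A\{k(A\cup B)-k(A\cup i)\}
\le(1-\alpha)\alpha^{2-r}\sum_{j\in B}\mathcal I_j.$$

Consequently, by (5) and (23),

$$\mathbb E_A\sum_{i\in A}\mathbb E_P\|\Delta_i\|^2\le2rL^2(1-\alpha)\alpha^{2-r}\mathcal I(\alpha)\lesssim(1-\alpha)C_{\mathrm P}L^2\alpha^{1-r}D^\alpha_{\mathrm M}.$$

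Combining this with (24) and (25) proves (6). □

### C.2 Proof of Theorem 3

The construction uses additive sharing with repeated resharing, as in private circuits (Ishai et al., 2003). In this proof we call coordinates *sites*. Constants may depend on $r$ and on an inverse temperature $\beta$, chosen at the end. Put $q=2r-1$, and let $M\ge2$ be the largest power of two not exceeding $\alpha^{1-r}$.

**The base field.** Take a complete binary tree with $M$ leaves and attach a new root above its top node. Each node carries sets of sites, called *stations*:

- A leaf has $q$ stations of one site each, called *ports*.
- An internal node has $q$ stations of $r-1$ sites each.
- The root has two stations of size $r-1$ whose union has size $r$.

Apart from the two at the root, all stations are disjoint.

A *register* is an angle in $\mathbb R/2\pi\mathbb Z$ with a set of sites called its *home*. It is the sum of private angles, one stored at each site of its home. Each private angle equals $2\pi\Phi(z)$ for its own Gaussian component $z$, where $\Phi$ is the standard normal distribution function.

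For every tree edge $u\to u'$, every station $a$ of $u$ and every station $b$ of $u'$, create a *wire* $a\to b$. This is a sequence of registers whose first home is $a$ and whose last home is $b$. If $u'$ is internal, the wire has $r$ registers, and each step replaces one site of $a$ by one site of $b$. If $u'$ is a leaf, the wire has two registers. A register is *inner* if its home is not a port. Inner homes have $r-1$ sites.

Each tree edge $u\to u'$ carries the following *noises*:

1. For each step of each wire, the later register minus the earlier one.
2. If $u$ is internal, then for each station $a$ of $u$, the sum of the first registers on wires from $a$ to $u'$, minus the sum of the last registers on wires into $a$.

Let $Q\propto\exp\{\beta\sum_\zeta\cos\zeta\}\mu$, summing over all noises $\zeta$. Each noise involves at most $r$ sites. Each site lies in $O_r(1)$ homes and noises, so unused Gaussian components can pad all sites to a common dimension $k$.

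Order the noises from the root down, taking type 2 first on each edge and then following each wire. Every noise then contains, with coefficient one, a register absent from all earlier noises. Hence the noises are independent under $Q$, with density proportional to $e^{\beta\cos\zeta}$. Given the noises, the registers are uniform on the corresponding coset. Put $\theta=\mathbb E\cos\zeta$, which tends to one as $\beta\to\infty$.

Let $Y$ be the sum of the first registers on wires leaving the root. Let $y_{v,s}$ be the sum of the last registers on wires into port $s$ of leaf $v$. Telescoping gives

$$\sum_{s=1}^qy_{v,s}=Y+\Xi_v, \tag{26}$$

where $\Xi_v$ is the sum of the $\ell$ noises on the path to $v$. Here $\ell\le C_r\log M$. Define $W=\cos Y$ and $dP=(1+\epsilon W)\,dQ$, with $0<\epsilon\le1/2$. The function $W$ involves $r$ sites and is centered.

**Symmetries.** A register is *seen* if its home lies in $A$. For a function $f$ of the registers, write $f_A=\mathbb E_Q[f\mid X_A]$. This equals the conditional expectation given the seen registers, because the private angles of each register are uniform subject to their sum.

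Call a station *free* if it is disjoint from $A$ or, at the root, if it is not contained in $A$. A wire between free stations has no seen register. Call the mask *blind* if every node has a free station. The following translations preserve every noise, and hence preserve $Q$.

- **(S1)** For two ports $b,b'$ of a leaf and a station $a$ of its parent, add $\omega$ to the whole wire $a\to b$ and subtract $\omega$ from the whole wire $a\to b'$. This fixes $Y$.
- **(S2)** For a blind mask, choose a free station $s(u)$ at every node and add $\omega$ to all wires $s(u)\to s(u')$. This fixes the seen registers and adds $\omega$ to $Y$ and to every $y_{v,s(v)}$.

**The base pair has small marginal Fisher divergence.** We have $dP_A/dQ_A=1+\epsilon W_A$, and (S2) gives $W_A=0$ for blind masks. The non-blind event is a union of events $\{\Sigma\subseteq A\}$, one with $|\Sigma|=r$ and $O(M)$ with $|\Sigma|=q$. Their probabilities sum to $O(\alpha^r)$.

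Each derivative $\nabla_iW_A=\mathbb E_Q[\nabla_iW\mid X_A]+\operatorname{Cov}_Q(W,\nabla_iV\mid X_A)$ is bounded by a constant. Suppose a leaf has an unobserved port and no seen inner register on its incoming wires. By (S1), $W_A$ does not depend on its observed ports.

Thus $W_A$ depends on $O(n_A)$ sites, where $n_A$ counts the seen inner registers and the fully observed leaves. For each set $\Sigma$ above, $\mathbb E[n_A\mid\Sigma\subseteq A]\lesssim1+M\alpha^{r-1}\lesssim1$. Therefore

$$D^\alpha_{\mathrm M}(P,Q)\lesssim\epsilon^2\alpha^r. \tag{27}$$

**Cancellation at a leaf.** Split the ports of $v$ into $F=\{1,\dots,r\}$ and $F'=\{r+1,\dots,q\}$. Let $y$ and $y'$ be the corresponding sums of $y_{v,s}$, and put

$$b_v=\cos y,\qquad c_v=\tfrac12\theta^\ell\cos y',\qquad R_v=(Wb_v)_A-W_A(b_v)_A-(c_v)_A.$$

Then $|R_v|\le3$, and Bayes' formula gives, uniformly,

$$\mathbb E_P[b_v-\epsilon c_v\mid X_A]-\mathbb E_Q[b_v\mid X_A]=\epsilon R_v+O(\epsilon^2). \tag{28}$$

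We show that $R_v\equiv0$ in two situations.

*First, suppose the parent of $v$ has a free station, and each of $F,F'$ contains an unobserved port.* Apply (S1) to that station and those ports. It fixes $W$ and all seen registers while rotating $y$ and $y'$. Every term of $R_v$ therefore vanishes.

*Second, suppose the mask is blind, no inner register on the path to $v$ is seen, and one of $F,F'$ is fully observed.* If $F$ is observed, then $b_v$ is known and the first two terms of $R_v$ cancel. The free port lies in $F'$, so (S2) gives $(c_v)_A=0$.

If $F'$ is observed, the free port lies in $F$. By (26),

$$2Wb_v=\cos(Y+y)+\cos(y'-\Xi_v).$$

Translation (S2) shows that $W$ and $\cos(Y+y)$ have conditional mean zero. We verify next that $\Xi_v$ is independent of the seen registers. This gives $(Wb_v)_A=c_v$, and hence $R_v=0$.

Consider the noise of type 2 at a station $a$ on a path edge $u\to u'$. Add $\omega$ to the wire $a\to s(u')$ and to all wires between the chosen free stations in the subtree rooted at $u'$. This changes that noise alone and fixes the seen registers. For a noise of type 1 on a wire $a\to b$ of the path, make the same translation and also subtract $\omega$ from the registers of that wire preceding the step. Again only the chosen noise changes, and no seen register moves. The conditional law of the seen registers given all noises therefore does not depend on the path noises. Since the noises are independent, the required independence follows.

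Outside an event of probability $O(\alpha^q)$, both $v$ and its parent have a free station. If port 1 is then observed and $R_v\not\equiv0$, two independent events must occur:

- Either $F$ or $F'\cup\{1\}$ is observed. This has probability at most $2\alpha^r$.
- A node other than $v$ lacks a free station, or an inner register on the path is seen. This has probability $O(\alpha^{r-1}\log M)$.

Consequently

$$\mathbb P(\text{port 1 of }v\text{ is observed and }R_v\not\equiv0)\lesssim\alpha^{q}\log M. \tag{29}$$

**Placing the cancellation in the score.** Give port 1 of each leaf one more Gaussian component $z_v$. For $N\ge1$, define

$$Q_N\propto\exp\Big\{\sum_v\frac{\sin(Nz_v)}N\,b_v\Big\}Q,\qquad 
P_N\propto\exp\Big\{\sum_v\frac{\sin(Nz_v)}N\,(b_v-\epsilon c_v)\Big\}P.$$

The new potentials are supported on $F$ or on $F'\cup\{1\}$, so they have order $r$. Both laws satisfy (1) and (5) with $\lambda$ and $L$ depending only on $r$ and $\beta$.

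Let $N\to\infty$ with everything else fixed. The added density factors tend uniformly to one, and their derivatives in all directions other than the $z_v$ tend uniformly to zero. The joint-score difference in direction $z_v$ is $-\epsilon\cos(Nz_v)c_v$. Since $y'$ is uniform under $Q$ and $dP/dQ\ge1/2$,

$$\liminf_ND_{\mathrm F}(P_N,Q_N)\gtrsim\epsilon^2M\theta^{2\ell}.$$

When port 1 is observed, the marginal-score difference in direction $z_v$ is $\cos(Nz_v)$ times the left side of (28), up to a uniform $o(1)$. By (27)–(29),

$$\limsup_ND^\alpha_{\mathrm M}(P_N,Q_N)\lesssim\epsilon^2\alpha^r+\epsilon^2M\alpha^q\log M+M\epsilon^4\lesssim\epsilon^2\alpha^r\log M$$

for sufficiently small $\epsilon$. For large $N$, the ratio of the two divergences is thus $\gtrsim\alpha^{1-2r}\theta^{2\ell}/\log M$. Choose $\beta$, depending only on $r$ and $\gamma$, so that $\theta^{2\ell}\ge\alpha^{\gamma/2}$. The logarithm is absorbed by a further factor $\alpha^{\gamma/2}$. □

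### C.3 Proof of Proposition 4

Take two blocks $B_1,B_2$ of $m$ scalar coordinates and one further coordinate $0$. The mask omits exactly one of $B_1$, $B_2$ and $\{0\}$, each with probability $1/3$. Every pair is covered with probability at least $1/3$.

Let $s(x)=\sqrt3\{2\Phi(x)-1\}$. Under the reference law it is uniform with variance one, and $\mathbb Ee^{us}\le e^{u^2/2}$. For $0<\beta<1$, put

$$S_a=m^{-1/2}\sum_{i\in B_a}s(x_i),\qquad f=(S_1-S_2)\,s(x_0),\qquad Q\propto e^{\beta S_1S_2}\mu,\qquad P\propto e^{\epsilon f}Q.$$

For fixed $m$ and small $\epsilon$, both laws have width at most $4$, and $L$ is bounded by a universal constant.

Write $f_A=\mathbb E_Q[f\mid X_A]$. As $\epsilon\to0$, the KL and Hellinger ratios tend to $\mathbb E_Qf^2/\mathbb E_A\mathbb E_Qf_A^2$. The Fisher ratio tends to $\mathbb E_Q\|\nabla f\|^2/\mathbb E_A\mathbb E_Q\|\nabla f_A\|^2$.

If $0\notin A$, then $f_A=0$. If $A=B_1\cup\{0\}$, then

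$$f_A=\{S_1-\sqrt m\,\psi(\beta S_1/\sqrt m)\}\,s(x_0),\qquad\psi(u)=\frac{d}{du}\log\mathbb Ee^{us},$$

where $\psi(0)=0$, $\psi'(0)=1$ and $0\le\psi'\le3$. The third mask is symmetric.

For $\beta<\beta'<1$, the subgaussian bound gives $\mathbb E_\mu e^{\beta'S_1S_2}\le(1-\beta'^2)^{-1/2}$. By the central limit theorem and uniform integrability, $(S_1,S_2)$ converges under $Q$, with second moments, to a centered Gaussian whose precision matrix has diagonal entries $1$ and off-diagonal entries $-\beta$. In particular,

$$\mathbb E_Q(S_1-S_2)^2\to\frac2{1+\beta},\qquad\mathbb E_QS_1^2\to\frac1{1-\beta^2}.$$

Both numerators therefore stay above a universal positive constant. For the Fisher numerator, the derivative in $x_0$ already suffices. As $m\to\infty$, both denominators have upper limit at most a universal multiple of $(1-\beta)^2/(1-\beta^2)\le1-\beta$. Letting $\beta\uparrow1$ completes the proof. □
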